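\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{Beyond $1-1/e$ for Adaptive Influence Maximization\\ with Myopic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies adaptive influence maximization in the model of Salha, Tziortziotis and Vazirgiannis. One seed is chosen at every time step, active nodes keep trying to influence their neighbors, and the utility counts active nodes cumulatively over time. Their main theorem states that the greedy policy earns a fraction $1-1/e\approx0.632$ of the adaptive optimum. We show that the true ratio of that policy is $1/2$, and that $1-1/e$ can nevertheless be exceeded in polynomial time. When the edge probabilities are bounded below by an arbitrary positive constant, our policy has ratio $16/25-\varepsilon$. The constant $16/25=0.64$ is optimal unless $\mathrm{NP}=\mathrm{RP}$. With no assumption on the probabilities, the policy has ratio at least $1-1/e+10^{-8}$.
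\end{abstract}

\section{Introduction}

Products and opinions spread along the edges of social networks. A firm can start such a spread by giving its product to a few people, called \emph{seeds}. If it sells a subscription, it cares about when each customer joins, since an early customer pays for longer. It must then choose both the seeds and their order, while watching the campaign unfold.

The influence maximization (IM) problem goes back to \citet{DR01}. \citet{KKT03} proved that the expected spread in the \emph{independent cascade} (IC) model is monotone and submodular. Choosing $k$ seeds greedily therefore gives a $(1-1/e)$-approximation \citep{NWF78}, and doing better is NP-hard \citep{F98}.

In the \emph{adaptive} setting, each seed may depend on the diffusion seen so far. \citet{GK11} extended the factor $1-1/e$ to the case where every cascade is observed to its end before the next choice. Under \emph{myopic} feedback, which reveals a single step, their argument fails. For the standard IC model, \citet{PC19} obtained the ratio $\frac14(1-1/e)$, and \citet{DPV21} raised it to $1-1/\sqrt e$. \citet{TWDL20} studied a version with a deadline, and obtained $1-1/e$ in special cases.

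\citet{STV17} changed the model instead. In their \emph{modified} IC model an active node makes a new attempt at every step, and the utility is the cumulative number of active nodes up to a horizon $T$. Their policy picks, at each of the $T$ steps, the node of largest expected marginal gain. Their Theorem~1 states that this is a $(1-1/e)$-approximation of the best policy. We know of no better guarantee for this model.

\medskip\noindent\textbf{Our contribution}
We keep the model, the utility and the adaptive benchmark of \citet{STV17}, with one seed at each step. We give a polynomial-time policy whose ratio exceeds $1-1/e$ by an absolute constant on every network. Its ratio is $16/25-\varepsilon$ when the edge probabilities are at least a fixed $p_0>0$ (Theorem~\ref{thm:main}). This covers the uniform probability $0.1$ used in their experiments. No polynomial-time policy has ratio $16/25+\varepsilon$ unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}). We also show that the earlier theorem does not hold as stated: the worst-case ratio of the greedy policy is exactly $1/2$ (Lemma~\ref{lem:greedy}).

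The policy optimizes a concave relaxation. It combines the continuous greedy method \citep{CCPV11}, its slot-by-slot form \citep{SGK09}, and sparse sampling \citep{KMN02}. Recursive online evaluation of such iterations also appears in \citet{ZJ25}. Comparing the relaxation with the optimal policy itself only gives $1-1/e$. We gain by comparing it with copies of that policy which run faster or slower. Spreading a solution over time is familiar from kernel rounding for min-sum covering \citep{BBFT21}. The new difficulty is that a faster copy must act before its feedback has arrived.

\section{Preliminaries}

The network is a directed graph $(\mathcal V,\mathcal E)$ on $n$ nodes, with known probabilities $p_e\in(0,1]$. Following \citet{STV17}, we describe the modified IC model by a \emph{layered graph} on the pairs $(v,t)$, $t\ge1$. The edge from $(v,t)$ to $(v,t+1)$ is always live. For $(u,v)\in\mathcal E$, the edge from $(u,t)$ to $(v,t+1)$ is live with probability $p_{uv}$, independently of all others. We call the states of the edges between times $t$ and $t+1$ the \emph{layer} $\phi_t$.

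A pair $(v,t)$ \emph{reaches} $(w,\tau)$ if a live path, possibly empty, leads from the first to the second. Node $w$ is active at time $\tau$ if some seed reaches $(w,\tau)$. A \emph{target} is a pair $(w,\tau)$ with $\tau\le T$. The cumulative utility is the number of targets reached.

\begin{definition}
A policy $\pi$ chooses at most one seed $o_t$ at each step $t=1,\dots,T$. It may use private randomness, and it sees the states of the edges that left active nodes at earlier steps. Its value $\val(\pi)$ is its expected utility, and $\OPT=\max_\pi\val(\pi)$.
\end{definition}

This is a finite Markov decision problem. We fix an optimal policy $\pi^*$ that is deterministic and depends only on the time and the active set. Polynomial time means polynomial in $T$ and the size of the network.

A policy can draw the unseen part of each past layer by itself. The completed layers have the correct law, agree with the diffusion, and are independent of the policy's other random choices. We may therefore assume, when convenient, that all of $\phi_1,\dots,\phi_{t-1}$ is known at step $t$.

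We also use a \emph{delay representation}. Give each edge $e$ a sequence of independent Bernoulli$(p_e)$ attempts, used one per step from the moment its tail is active. The index $\omega_e\ge1$ of the first success is geometric. Let $d$ be the shortest-path distance for the lengths $\omega_e$. Then $w$ is activated at time
\[
a(w)=\min_j\,\bigl(j+d(o_j,w)\bigr).
\]
Let $J(w)$ be the least minimizing index, and let $\ell(w)=(T+1-a(w))_+$. Thus $\val(\pi)=\sum_w\E\,\ell(w)$.

We couple the two representations by reading the attempts from the layers. Each node on a shortest path from $o_{J(w)}$ to $w$ is activated exactly when that path arrives at it. Hence seed $J(w)$ reaches $(w,a(w))$ in the layered graph.

\begin{definition}
For a policy $\pi$ and any $\tau\ge1$, let $H(w,\tau)$ be the probability that $(w,\tau)$ is reached. Let $u_j(w,\tau)$ be the probability that seed $j$ reaches it and no earlier seed does, so that $H=\sum_ju_j$. For real $t>0$, let
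\[
\kappa(t)=\sum_w\P\bigl[\text{a seed of index at least }\max(t,3)\text{ reaches }(w,T)\bigr].
\]
\end{definition}

Throughout, $g(y)=1-e^{-y}$ and $g(\infty)=1$.

\section{Changes of Time through Layered Graphs}

This section shows how to move the seeds of an adaptive policy in time. The resulting procedures serve only in the analysis and need not be efficient.

\medskip\noindent\textbf{Slowing a policy down}
A slower copy always has the feedback that it needs.

\begin{lemma}\label{lem:slow}
Let $\pi$ be a policy and let $0\le\delta_1\le\delta_2\le\cdots$ be integers. There is a policy $\pi'$ that places its $j$th seed at time $j+\delta_j$, omitting it if this exceeds $T$, such that
\[
\val(\pi')\ge\sum_w\E\,\bigl(\ell(w)-\delta_{J(w)}\bigr)_+ .
\]
Here $\ell$ and $J$ refer to $\pi$.
\end{lemma}
\begin{proof}
Run both policies on the same attempts and private randomness. We show by induction that $\pi'$ can choose the same node $o_j$ as $\pi$. To choose it, $\pi$ uses the first $j-a(u)$ attempts on the edges leaving each node $u$ with $a(u)<j$. Such a node is activated by an earlier seed, so under $\pi'$ it is active by time $a(u)+\delta_j$. These attempts are therefore known to $\pi'$ at time $j+\delta_j$. It follows that $\pi'$ activates $w$ by time $a(w)+\delta_{J(w)}$, whenever this is at most $T$.
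\end{proof}

\noindent\textbf{Speeding a policy up}
A faster copy has to invent part of its feedback. Let $Z$ be a set of steps at which two seeds are allowed. Let $z_1\le z_2\le\cdots$ be the list $1,2,3,\dots$ with each member of $Z$ written twice, and put $\delta_j=j-z_j$.

\begin{lemma}\label{lem:fast}
For every policy $\pi$ there is a procedure $\pi'$ that places its $j$th seed at time $z_j$, using only earlier layers and private randomness, such that
\[
H'(w,\tau)\ge\sum_ju_j(w,\tau+\delta_j).
\]
Here $H'$ refers to $\pi'$ and $u_j$ to $\pi$. In particular, $\val(\pi')\ge\val(\pi)$.
\end{lemma}
\begin{proof}
Simulate $\pi$. As its $j$th layer use $\phi_{z_j}$ if $z_{j+1}>z_j$, and a privately drawn layer otherwise. The simulation has the law of a run of $\pi$. Place its seed $o_j$ at time $z_j$.

Let $\tilde A_j$ be the set of nodes that seeds $1,\dots,j-1$ reach at time $j$ in the simulation. Let $A_j$ be the set that they reach at time $z_j$ in reality. By induction, $A_j\subseteq\tilde A_j$. The layers from $z_j$ on are independent of $(A_j,\tilde A_j,o_j)$. So the probability that seed $j$ is the first to reach $(w,\tau)$ is at least the probability that, in $\tau-z_j$ fresh steps, $o_j$ reaches $w$ and $\tilde A_j$ does not. The latter is $u_j(w,\tau+\delta_j)$. The last claim follows because $u_j(w,\tau)=0$ for $\tau\le\delta_j$.
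\end{proof}

The next lemma says that late seeds cannot reach many nodes. Otherwise, playing them earlier would beat the optimum.

\begin{lemma}\label{lem:late}
Every policy satisfies $\int_0^\infty\kappa(t)\,dt\le11\,\OPT$. Consequently $\kappa(t)\le11\,\OPT/t$.
\end{lemma}
\begin{proof}
For $s\ge1$ with $2^s<T$, let $P_s(w)$ be the probability that a seed with index in $(2^s,2^{s+1}]$ reaches $(w,T)$. Simulate the policy on $2^{s-1}$ private layers followed by $\phi_1,\phi_2,\dots$. Play only the seeds of this block, each $2^{s-1}$ steps early. They activate $w$ by time $T-2^{s-1}$ with probability $P_s(w)$.

These seeds occupy steps in $(2^{s-1},3\cdot2^{s-1}]$, so a single policy can do this for all even $s$. Under it, $w$ is active with probability at least $P_s(w)$ at each time $T-r$ with $2^{s-3}<r\le2^{s-1}$. These ranges are disjoint, and the range for $s$ contains at least $\frac38 2^s$ integers. Hence $\frac38\sum_{s\text{ even}}2^s\sum_wP_s(w)\le\OPT$, and likewise for odd $s$. Therefore
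\[
\int_0^\infty\kappa(t)\,dt\le\sum_s2^{s+1}\sum_wP_s(w)\le\tfrac{32}3\,\OPT.
\]
The second claim holds because $\kappa$ is nonincreasing.
\end{proof}

The first few seeds cannot be moved earlier, so we separate them from the rest by a pause. From now on, $Q=10^{12}$.

\begin{lemma}\label{lem:gap}
For all positive integers $K_0$ and $q$ there are $K\in\{K_0,K_0Q,\dots,K_0Q^{q-1}\}$ and a policy $\pi$ with $\val(\pi)\ge(1-1/q)\OPT$ that follows $\pi^*$ for $K$ steps and places no seed in $(K,QK]$.
\end{lemma}
\begin{proof}
Simulate $\pi^*$ on the completed layers, and play all its seeds outside $(K,QK]$. A target is lost only if every seed reaching it lies in this window. The $q$ windows are disjoint, so their losses add up to at most $\OPT$.
\end{proof}

\noindent\textbf{Removing the feedback}
For the rest of this section, assume $p_e\ge p_0>0$ for all edges. We show that feedback then matters only during a bounded number of initial steps. The reason is that travel times are concentrated. The next proof uses the variance bound of \citet{K93} for first-passage percolation, iterated in the manner of \citet{GM83}.

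For $U,R\subseteq\mathcal V$, let $\mu(U,R)$ be the least integer $c$ with $\P[d(U,R)\le c]\ge\frac12$, or $\infty$ if there is none. Given an integer $t\ge1$, put
\[
m=\lceil t^{3/4}\rceil,\qquad \theta=\frac{12}{p_0^2\sqrt t},\qquad \gamma=2^{-\lfloor m/\lceil5\sqrt t/p_0\rceil\rfloor}.
\]

\begin{lemma}\label{lem:conc}
Let $X=d(U,R)$, and let $c$ be an integer with $c+m\le3t$. If $\mu(U,R)\le c$, then $\P[X>c+m]\le\theta$. If $\mu(U,R)>c$, then $\P[X\le c-m]\le\gamma\,\P[X\le c]$.
\end{lemma}
\begin{proof}
For an integer $b\le3t$ let $Y=(b-X)_+$, and let $Y^e$ be its value after resampling $\omega_e$. The Efron--Stein inequality states that $\operatorname{Var}Y\le\sum_e\E(Y-Y^e)_+^2$ \citep[Theorem~3.1]{BLM13}. Resampling can lower $Y$ only if $X\le b$ and $e$ lies on a fixed shortest path, which then has at most $3t$ edges. The decrease is at most the new length of $e$, whose second moment is at most $2/p_0^2$. So for every integer $y\ge1$,
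\[
y^2\,\P[X\le b-y]\,\P[X>b]\le\operatorname{Var}Y\le\frac{6t}{p_0^2}\,\P[X\le b].
\]
Taking $b=c+m$ and $y=m$ gives the first claim. For $b<\mu(U,R)$ and $y=\lceil5\sqrt t/p_0\rceil$ we get $\P[X\le b-y]\le\frac12\P[X\le b]$. Iterating from $b=c$ gives the second.
\end{proof}

\begin{lemma}\label{lem:forget}
Let $K\ge10^6$, and let $\pi$ place no seed in $(K,QK]$. Let $\pi^\circ$ follow $\pi$ for $K$ steps, then simulate the rest of $\pi$ on private layers and play the resulting seeds without looking at the diffusion. Then $\val(\pi^\circ)\ge\val(\pi)-\varepsilon_K\OPT$, where $\varepsilon_K$ depends only on $K$ and $p_0$ and tends to $0$ as $K\to\infty$.
\end{lemma}
\begin{proof}
A \emph{source} $(U,i)$ is a set $U$ activated at time $i$. The sources of a run are $(A,K)$, where $A$ is the active set at time $K$, and the later seeds $(\{o_j\},j)$. They have the same joint law under both policies. Under $\pi^\circ$ they are independent of $\phi_K,\phi_{K+1},\dots$.

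The first $K$ seeds earn the same under both policies. Divide the later seeds into blocks with indices in $(t/2,t]$, where $t>QK$ is a power of two. Fix a block, and note that $4m<t$. Let $S$ be its list of sources and $B$ the list of earlier sources. The \emph{contribution} of the block is the expected number of targets reached by $S$ and not by $B$. We compare its contributions under the two policies.

Fix a target $(w,\tau)$ with $K<\tau\le T-2m$. Put $b=\min(\tau,2t)$ and
\[
R=\{v:(v,b)\text{ reaches }(w,\tau)\}.
\]
The set $R$ is independent of $B$, $S$ and the layers before $b$. Draw fresh delays, independent of everything else. For a list $\mathcal S$ of sources define
\[
h(\mathcal S)=\min_{(U,i)\in\mathcal S}\bigl(i+d(U,R)\bigr),\qquad
\mu(\mathcal S)=\min_{(U,i)\in\mathcal S}\bigl(i+\mu(U,R)\bigr).
\]
If $\mathcal S$ is fixed and its times are at most $2t$, then for every integer $y\ge0$,
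\begin{equation}\label{eq:hit}
\P[h(\mathcal S)\le b+y]=\P[\mathcal S\text{ reaches }(w,\tau+y)].
\end{equation}
Since $\val(\pi^\circ)\le\OPT$, summing over the targets under consideration gives
\begin{equation}\label{eq:budget}
\sum_{w,\tau}\P[h(\mathcal S)\le b+m]\le\OPT
\end{equation}
when $\mathcal S$ is $B$, or $S$, or the source of a given index. Consider the events
\[
\mathcal M=\{\mu(S)\le b+m,\ \mu(B)>b-m\},\qquad
\mathcal M'=\{h(S)\le b+2m,\ h(B)>b-2m\}.
\]

Suppose that, under $\pi$, the target is reached by $S$ and not by $B$, while $\mathcal M$ fails. Then one of the following occurs.
\begin{enumerate}
\item A source of $S$ with $i+\mu(U,R)>b+m$ reaches the target.
\item Some source of $B$ has $i+\mu(U,R)\le b-m$, and the first such source misses the target.
\end{enumerate}
Given $R$ and the history up to its choice, a source $(U,i)$ reaches the target with probability $\P[i+d(U,R)\le b\mid U,R]$. By Lemma~\ref{lem:conc}, the first event has probability at most $\gamma\,\P[i+d(U,R)\le b+m]$ for each source. The second has probability at most $\theta\,\P[\mu(B)\le b-m]\le2\theta\,\P[h(B)\le b+m]$.

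Suppose next that $\mathcal M$ holds and $\mathcal M'$ fails. One possibility is that a source of $B$ with $i+\mu(U,R)>b-m$ has $i+d(U,R)\le b-2m$. The other is that the first source of $S$ with $i+\mu(U,R)\le b+m$ has $i+d(U,R)>b+2m$. The same two bounds apply, with $B$ and $S$ exchanged. There are at most $t$ sources in all. By \eqref{eq:budget}, the targets under consideration therefore contribute at most
\[
\sum_{w,\tau}\P[\mathcal M']+(t\gamma+4\theta)\OPT
\]
under $\pi$.

Let $S^-$ be $S$ moved $2m$ steps earlier, and let $B^+$ be $B$ moved $2m$ steps later. Let $a_S$ and $a_B$ be the times at which $S$ and $B$ activate $w$ under the fresh delays. By \eqref{eq:hit},
\[
\P[\mathcal M']=\P[h(S^-\cup B^+)\le b]-\P[h(B^+)\le b]=\P[a_S-2m\le\tau<a_B+2m].
\]
The sum of this over $\tau\le T-2m$ is at most $\E\,|\{\tau\le T:a_S\le\tau<a_B\}|+4m\,\P[a_S\le T]$. Summed over $w$, the first term is the contribution under $\pi^\circ$. The second is at most $88m\,\OPT/t$, by Lemma~\ref{lem:late} for $\pi^\circ$. By the same lemma for $\pi$, the targets with $\tau>T-2m$ contribute at most $44m\,\OPT/t$.

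The block thus loses at most $(132m/t+t\gamma+4\theta)\OPT$. These bounds form a convergent series over the powers of two, and we let $\varepsilon_K\OPT$ be its tail.
\end{proof}

\section{Theoretical Guarantees for the Fractional Lookahead Strategy}

Our policy chooses its first $K$ seeds by lookahead. It obtains the others by rounding a solution of the following relaxation.

\begin{definition}
A $K$-plan places at most one seed at each step $t\le K$. At each later step it outputs a vector $x_t\in\mathbb R_{\ge0}^{\mathcal V}$ of total mass at most $1$. Each decision depends only on earlier layers and private randomness. For a target $(w,\tau)$, let $N(w,\tau)=\infty$ if one of the first $K$ seeds reaches it. Otherwise, let $N(w,\tau)$ be the sum of $x_{t,v}$ over the pairs $(v,t)$ that reach it. Put
\[
G(x)=\sum_{w,\;\tau\le T}g\bigl(N(w,\tau)\bigr),\qquad F(x)=\E\,G(x),
\]
and let $F_K^*$ be the supremum of $F$ over all $K$-plans.
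\end{definition}

We round a plan by seeding $v$ with probability $x_{t,v}$, independently at each step $t>K$. Given the layers and the plan's decisions, a target is missed with probability at most $e^{-N}$. The rounded policy therefore has value at least $F(x)$. Rounding only the steps up to $K'$ shows that $F_K^*\le F_{K'}^*$ for $K\le K'$.

\medskip\noindent\textbf{Fractional lookahead policy}
Algorithm~\ref{alg} runs $L$ plans side by side. Plan $i$ is a small greedy correction of plan $i-1$, whose future decisions it predicts by simulation.

\begin{algorithm}[h]
\caption{Fractional lookahead policy}\label{alg}
\begin{algorithmic}[1]
\REQUIRE the network, $T$, and integers $K\ge1$ and $1/\eta\ge6$
\STATE Choose the first $K$ seeds by sparse sampling, scoring each leaf by $G(x^{i^*})$ in a simulated run of the lines below
\STATE $L\leftarrow\eta^{-2}$, \ $x^0\leftarrow0$, \ and draw $i^*$ uniformly from $\{1,\dots,L\}$
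\FOR{$t=K+1$ \textbf{to} $T$}
\FOR{$i=1$ \textbf{to} $L$}
\STATE Let $y=(1-\eta)x^{i-1}+\eta\sum_{K<t'<t}\one_{(s^i_{t'},t')}$, including the random future of $x^{i-1}$
\STATE Let $s^i_t$ be the node $v$ maximizing the mean of $G(y+\eta\one_{(v,t)})-G(y)$ over simulated futures
\STATE $x^i_t\leftarrow(1-\eta)x^{i-1}_t+\eta\one_{s^i_t}$
\ENDFOR
\STATE Seed $v$ with probability $x^{i^*}_{t,v}$, observe the feedback, and complete $\phi_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
For fixed $K$ and $\eta$, Algorithm~\ref{alg} can be implemented in polynomial time so that its value is at least $(1-6\eta)F_K^*$.
\end{lemma}

The proof is in Appendix~A.

\subsection{Theoretical guarantees}

It remains to bound $F_K^*$ from below. We do so by building plans from the copies of the previous section.

\begin{theorem}\label{thm:main}
For all $\varepsilon>0$ and $p_0\in(0,1]$ there are constants $K$ and $\eta$ for which the fractional lookahead policy $\pi^{\mathrm f}$ runs in polynomial time and has the following guarantees in the modified IC model with myopic feedback and cumulative utility.
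\begin{enumerate}
\item[(i)] If $p_e\ge p_0$ for all edges, then $\val(\pi^{\mathrm f})\ge\bigl(\frac{16}{25}-\varepsilon\bigr)\OPT$.
\item[(ii)] On every network, $\val(\pi^{\mathrm f})\ge\bigl(1-\frac1e+10^{-8}\bigr)\OPT$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose an integer $q\ge\max(10^9,4/\varepsilon)$. Choose $K_0\ge10^6$ so that $\varepsilon_K$ and $5/K$ are at most $1/q$ for all $K\ge K_0$. Run the algorithm with $K_0Q^q$ initial steps and $\eta=1/(6q)$. From now on, $K$ and $\pi$ are those of Lemma~\ref{lem:gap}. By Lemma~\ref{lem:alg} and monotonicity in $K$,
\begin{equation}\label{eq:reduce}
\val(\pi^{\mathrm f})\ge(1-1/q)F_K^*,\qquad\val(\pi)\ge(1-1/q)\OPT.
\end{equation}

\medskip\noindent\textbf{Proof of (i).}
Define a continuous nondecreasing function $M$ by
\[
M(\xi)=\begin{cases}0,&\xi\le4/5,\\ 2\ln(5\xi/4),&4/5\le\xi\le4/3,\\ 2\ln(5/3),&\xi\ge4/3.\end{cases}
\]
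On the middle interval $g(M(\xi))=1-16/(25\xi^2)$. This integrates to $16/75$ and rises to its final value $16/25$. It follows that
\begin{equation}\label{eq:kernel}
\int_0^cg(M(\xi))\,d\xi\ge\tfrac{16}{25}(c-1)\qquad\text{for all }c\ge0.
\end{equation}
Indeed, equality holds for $c\ge4/3$, and the difference of the two sides is nonincreasing in $c$.

Take the policy $\pi^\circ$ of Lemma~\ref{lem:forget}. After step $K$ it knows all its remaining seeds $o_j$, $j>QK$. We keep its first $K$ seeds and spread each later seed over time:
\[
x_t=\zeta\sum_{j>QK}\Bigl(M\bigl(\tfrac{t+1}j\bigr)-M\bigl(\tfrac tj\bigr)\Bigr)\one_{o_j},\qquad\zeta=\frac1{1+5/K}.
\]
Each difference is at most $2/t$, and it vanishes unless $3t/4<j<5(t+1)/4$. There are at most $t/2+9/4$ such indices. Hence $x_t=0$ for $t\le K$, and $x_t$ has mass at most $1$ for $t>K$. So this is a $K$-plan.

Condition on the first $K$ steps and on the nodes $o_j$. Then $F(x)$ is the expected utility when each later pair $(v,t)$ is seeded independently with probability $g(x_{t,v})$. These seeds do not depend on the later layers. We may therefore compute their utility, and that of $\pi^\circ$, in the delay representation from time $K$ on.

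Fix the delays and a node $w$ with $\ell(w)>0$ under $\pi^\circ$. If its activation is due to the first $K$ seeds, the plan loses nothing at $w$. Otherwise $a(w)=j+d$, where $j>QK$ and $d=d(o_j,w)$. Put $c=(T+1-d)/j$, so that $\ell(w)=j(c-1)$. The mass on $o_j$ up to time $\tau-d$ is at least $\zeta M((\tau+1-d)/j)$. Since $g(\zeta y)\ge\zeta g(y)$, the plan earns at least
\[
\zeta\sum_{\tau=1}^Tg\Bigl(M\bigl(\tfrac{\tau+1-d}j\bigr)\Bigr)\ge\zeta j\int_0^cg(M(\xi))\,d\xi\ge\tfrac{16}{25}\,\zeta\,\ell(w)
\]
at $w$. Thus $F_K^*\ge\frac{16}{25}\zeta\,\val(\pi^\circ)$. By Lemma~\ref{lem:forget} and \eqref{eq:reduce}, the ratio is at least $\frac{16}{25}(1-1/q)^4$. This proves (i).

\medskip\noindent\textbf{Proof of (ii).}
We measure all expected counts in units of $\OPT$, and write $V=\val(\pi)\in[1-10^{-9},1]$. The symbols $H,u_j,\kappa,J,\ell$ refer to $\pi$. Let $\beta=2\cdot10^{-8}$. By \eqref{eq:reduce}, it suffices to derive a contradiction from the assumption
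\begin{equation}\label{eq:contra}
F_K^*<g(1)V+\beta.
\end{equation}

Let $\pi'$ be a copy of $\pi$ from Lemma~\ref{lem:slow} or Lemma~\ref{lem:fast} that leaves the first $K$ steps unchanged. Run both on the same layers. Their first $K$ seeds coincide, being those of $\pi^*$. Put mass $\lambda_0$ on each later seed of $\pi$ and mass $\lambda_1$ on each later seed of $\pi'$. For $C,C'\in\{0,1\}$,
\[
g(\lambda_0C+\lambda_1C')=g(\lambda_0)C+\bigl(g(\lambda_0+\lambda_1)-g(\lambda_0)\bigr)C'+g(\lambda_0)g(\lambda_1)\,C'(1-C).
\]
Applying this to the indicators that $\pi$ and $\pi'$ reach a target gives
\begin{equation}\label{eq:mix}
F\ge g(\lambda_0)V+\bigl(g(\lambda_0+\lambda_1)-g(\lambda_0)\bigr)\val(\pi')+g(\lambda_0)g(\lambda_1)\sum_{w,\;\tau\le T}(H'-H)_+.
\end{equation}
We will average these mass vectors over a random choice of $\pi'$. By concavity, the average satisfies the averaged bound \eqref{eq:mix}. It is a $K$-plan provided its mass at each step is at most $1$.

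\medskip\noindent\emph{Step 1: few targets are reached twice.}
Let $D$ be the expected number of targets reached by at least two seeds of $\pi$. Unit mass on the later seeds of $\pi$ gives $F\ge g(1)V+(g(2)-g(1))D$. By \eqref{eq:contra}, $D\le9\cdot10^{-8}$.

\medskip\noindent\emph{Step 2: slowing down is costly.}
Choose $i\in\{0,1,2,3\}$ uniformly. Apply Lemma~\ref{lem:slow} with $\delta_j=\lfloor(j-i)/3\rfloor$ for $j>K$, and $\delta_j=0$ otherwise. After step $K$, the copy never uses a step congruent to $i+3$ modulo $4$. Its value is at least $V-\Delta$, where
\[
\Delta=\sum_w\E\bigl[\min(\ell,J/3);\ J>K\bigr].
\]
Let $\alpha=10^{-3}$. The masses $\lambda_0=1-3\alpha$ and $\lambda_1=4\alpha$ give a $K$-plan. Then \eqref{eq:contra} and \eqref{eq:mix} yield
\[
\Delta\ge\frac{(1-e^{-\alpha})V-e\beta}{e^{3\alpha}-e^{-\alpha}}\ge0.249.
\]
Seed $J(w)$ reaches $(w,T)$ whenever $\ell(w)>0$. So Lemma~\ref{lem:late} gives $\sum_w\E[J;\,J>K,\ \ell>0]\le11$. The outcomes with $\ell<\alpha J$ thus contribute at most $11\alpha$ to $\Delta$, and
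\begin{equation}\label{eq:sigma}
\sigma:=\sum_w\E\bigl[J;\ J>K,\ \ell\ge\alpha J\bigr]\ge3(0.249-0.011)=0.714.
\end{equation}

\medskip\noindent\emph{Step 3: a faster copy reaches new targets.}
In the bound of Lemma~\ref{lem:fast}, the gain from advancing one seed can be cancelled by the shift of much later seeds. To prevent this, we speed up only in widely separated bursts.

Draw $\vartheta$ uniformly from $(0,1)$, and let $t_s=KQ^{s+\vartheta}$ for $s\ge0$. For every measurable $\chi\ge0$,
\begin{equation}\label{eq:avg}
\E_\vartheta\sum_s\chi(t_s)=\frac1{\ln Q}\int_K^\infty\chi(t)\,\frac{dt}t.
\end{equation}
Apply Lemma~\ref{lem:fast}, taking for $Z$ the integers in $\bigcup_s[t_s,(1+\alpha/2)t_s)$. By \eqref{eq:avg}, a given step lies in $Z$ with probability at most
\[
\rho:=\frac{\alpha}{2\ln Q}\in[1.80\cdot10^{-5},\,1.81\cdot10^{-5}].
\]
Let $n_s=|Z\cap[1,t_{s+1})|$. Since $K\ge10^6$, we have $0.99\,\alpha t_s/2\le n_s\le1.01\,\alpha t_s/2$. Moreover $\delta_j\le n_s$ for $j<t_{s+1}$, with equality for $j\in I_s:=[(1+2\alpha)t_s,t_{s+1})$.

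Index the targets by their remaining time $r=T+1-\tau$. Write $u_j(r)=\sum_wu_j(w,T+1-r)$, which is zero for $r>T+1-j$. Let $\Gamma=\bigcup_s(\alpha t_s,t_s/\alpha]$. Keeping only the targets with $r\in\Gamma$, Lemma~\ref{lem:fast} gives
\begin{equation}\label{eq:flow}
\sum_{w,\;\tau\le T}(H'-H)_+\ge\sum_j\sum_{r\ge1}u_j(r)\bigl(\one[r+\delta_j\in\Gamma]-\one[r\in\Gamma]\bigr).
\end{equation}

We first bound the positive terms. They include all pairs with $j\in I_s$ and $r\in(\alpha t_s-n_s,\alpha t_s]$. Fix one of these $n_s$ values of $r$. If $J(w)\in I_s$ and $\ell(w)\ge\alpha J(w)$, then seed $J(w)$ reaches $(w,T+1-r)$. It is the first seed to do so, unless that target is reached twice. The ranges of $r$ for different $s$ are disjoint, so the positive terms add up to at least
\[
\sum_sn_s\sum_w\P[J\in I_s,\ \ell\ge\alpha J]-D.
\]
A seed index $J>K$ exceeds $QK$, and then \eqref{eq:avg} gives $\E_\vartheta\sum_st_s\one[J\in I_s]\ge0.998\,J/\ln Q$. By \eqref{eq:sigma} and Step~1, the positive terms have mean at least $0.99\cdot0.998\,\rho\sigma-D\ge0.7\rho$.

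A negative term has $r\le t_s/\alpha<r+\delta_j$ for some $s$. If $j<t_{s+1}$, then $\delta_j\le n_s$, and so $\alpha r\le t_s<\alpha r/(1-0.505\alpha^2)$. For fixed $r$, such an $s$ exists with probability at most $2\alpha\rho$. Since $\sum_{j,r}u_j(r)=V\le1$, these terms cost at most $0.002\rho$ on average. The terms with $j\ge t_{s+1}$ cost at most $\sum_s(t_s/\alpha)\kappa(t_{s+1})$. By \eqref{eq:avg} and Lemma~\ref{lem:late}, this has mean at most $11/(\alpha Q\ln Q)<0.001\rho$.

The mean of \eqref{eq:flow} is therefore at least $0.69\rho$. Take $\lambda_1=0.07$ and $\lambda_0=1-\lambda_1(1+\rho)$, which gives a $K$-plan. We have $\val(\pi')\ge V$ and $g(\lambda_0)g(\lambda_1)\ge0.0409$. So \eqref{eq:mix} yields
\[
F_K^*\ge g(1-0.07\rho)V+0.0409\cdot0.69\rho\ge g(1)V-0.0258\rho+0.0282\rho>g(1)V+4\cdot10^{-8}.
\]
This contradicts \eqref{eq:contra} and completes the proof.
\end{proof}

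The bound $p_0$ enters the proof of (i) only through Lemma~\ref{lem:forget}. If the benchmark is the best \emph{non-adaptive} sequence of seeds, that lemma is not needed. The ratio $16/25-\varepsilon$ then holds on every network.

\subsection{Tightness and hypotheses}

We now show that $16/25$ cannot be improved, that the greedy policy falls short of $1-1/e$, and that it matters that seeding continues throughout the horizon.

\medskip\noindent\textbf{Optimality of the constant}
We use the following form of Feige's theorem \citep[Proposition~3.2]{EFS24}. Fix $C>1$ and $\varepsilon'\in(0,1/e)$. Given a family of subsets of a universe $\Omega$ and an integer $k$, it is NP-hard to distinguish two cases.
\begin{itemize}
\item \emph{Yes:} some $k$ sets cover $\Omega$.
\item \emph{No:} for every $y\le C$, any $yk$ sets cover at most a fraction $g(y)+\varepsilon'$ of $\Omega$.
\end{itemize}
Our reduction uses copies of this instance that expire at different times, as \citet{KPV13} did for online welfare maximization.

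\begin{theorem}\label{thm:hard}
Let $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time policy has value at least $(\frac{16}{25}+\varepsilon)\OPT$ on all instances, even if every edge probability equals $1$.
\end{theorem}
\begin{proof}
Fix a large constant $I$. Put $C=3I$, $T=3Ik$ and $\Lambda=\sum_{i\le I}1/i$. For $i=1,\dots,I$, let $T_i=\lfloor8ik/3\rfloor$ and build copy $i$ as follows. It has a \emph{set node} for each set. For each element it has $T^2$ disjoint directed paths of $T-T_i$ nodes. The first node of each path is an out-neighbor of the set nodes of copy $i$ that contain the element. The last node has $W/i^2$ private leaves, where $W$ is a multiple of $(I!)^2$. A set node seeded at time $t$ earns $(T_i-t)_+$ on each leaf below it.

Measure utility in units of $k|\Omega|T^2W$. For a polynomially large $W$, the nodes other than leaves contribute at most one unit. A seed that is not a set node reaches at most $W$ leaves, so all such seeds add at most one more unit.

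In the Yes case, seed a cover of copy $i$ during the steps $(i-1)k+1,\dots,ik$. This earns at least $\sum_ii^{-2}(T_i-ik)/k\ge\frac53\Lambda-2$.

In the No case, fix any sequence of seeds. Let $ky_i(z)$ be the number of set nodes of copy $i$ seeded by time $zk$. The utility is at most
\[
2+\sum_{i\le I}\frac1{i^2}\int_0^{8i/3}\bigl(g(y_i(z))+\varepsilon'\bigr)\,dz.
\]
We bound $g$ by its tangent at $M=M(z/i)$, that is, $g(y)\le g(M)-Me^{-M}+ye^{-M}$. Let
\[
\Pi(\xi)=\int_\xi^{8/3}e^{-M(\xi')}\,d\xi'=
\begin{cases}8/5-\xi,&0\le\xi\le4/5,\\ 16/(25\xi),&4/5\le\xi\le4/3,\\ \frac9{25}(8/3-\xi),&4/3\le\xi\le8/3,\end{cases}
\]
and let $\Pi=0$ beyond $8/3$. In every case $\Pi(\xi)\le\min\{8/5,\,16/(25\xi)\}$. A seed placed in copy $i$ at time $t$ therefore contributes
\[
\frac1{ik}\,\Pi\Bigl(\frac t{ik}\Bigr)\le\min\Bigl\{\frac8{5k},\frac{16}{25t}\Bigr\}
\]
to the terms $ye^{-M}$. Over all $t\le T$, this adds up to at most $\frac85+\frac{16}{25}\ln(3I)$. For the other terms,
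\[
\int_0^{8/3}g(M)\,d\xi=\frac{16}{15},\qquad\int_0^{8/3}Me^{-M}d\xi=\int_{4/5}^{4/3}\Pi(\xi)\,\frac{2\,d\xi}\xi=\frac{16}{25}.
\]
As $\ln I\le\Lambda$, the utility is at most $(\frac{16}{15}+3\varepsilon')\Lambda+5$.

For large $I$ and small $\varepsilon'$, this bound is less than $\frac{16}{25}+\frac\varepsilon2$ times the bound of the Yes case. The network is deterministic, so no run earns more than $\OPT$. A policy as in the statement thus exceeds the No bound with probability at least $\varepsilon/2$ in the Yes case, and never in the No case. This gives $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\noindent\textbf{The greedy policy}
\citet{STV17} deduce their theorem from that of \citet{GK11}. The argument of Golovin and Krause appends the choices of the optimal policy to those of the greedy policy at no loss. This step is not available here, because a node is worth less when it is seeded later. The lower bound in the next lemma is the standard one for locally greedy rules \citep{FNW78,CF09}.

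\begin{lemma}\label{lem:greedy}
The myopic adaptive greedy policy has value at least $\OPT/2$. For every $T\ge4$, its ratio can be arbitrarily close to $(T-1)/(2T-3)\le3/5$. Its worst-case ratio is therefore $1/2$.
\end{lemma}
\begin{proof}
Run it and $\pi^*$ on the same layers. A target reached only by $\pi^*$ is reached by the seed of $\pi^*$ at some step $t$, and by no greedy seed before $t$. Given the past, the expected number of such targets is at most the greedy gain at step $t$. Summing over $t$ proves the first claim.

For the second, let all probabilities be $1$ and let $B>T$. A node $u$ has $(B+1)W$ leaves as out-neighbors. A node $v$ points to $B$ disjoint paths of $T-2$ nodes, each ending in $(T-1)W$ private leaves. These leaves are at distance $T-1$ from $v$, so $v$ reaches them in time only if it is seeded first.

For large $W$, the greedy policy starts with $u$ and earns $(T-1)(B+1)W$ on its leaves. Each later seed adds at most $T^2W$ on leaves. Seeding $v$ and then $u$ earns at least $(2T-3)BW$. Now let $W\to\infty$, and then $B\to\infty$.
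\end{proof}

\noindent\textbf{Seeding throughout the horizon}
Like Algorithm~1 of \citet{STV17}, we allow a seed at every step. Some condition of this kind is necessary. Suppose that seeding stops after $k$ steps and that $T/k$ is large. On a bipartite network, the utility is then almost $T$ times the number of nodes covered. The problem contains maximum coverage, and $1-1/e$ cannot be beaten \citep{F98}.

\section{Conclusions}

With cumulative utility and one seed per step, $1-1/e$ is not the limit of efficient adaptive influence maximization. For every fixed lower bound on the edge probabilities, the approximation threshold is exactly $16/25$, unless $\mathrm{NP}=\mathrm{RP}$.

Two questions remain. For arbitrary probabilities we only place the threshold between $1-1/e+10^{-8}$ and $16/25$. We have not optimized the first constant, and we conjecture that the second is the truth. Also, the degree of our polynomial running time is far too large for experiments. It would be useful to have a practical policy that beats $1-1/e$.

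\section*{A. Proof of Lemma~\ref{lem:alg}}

\noindent\textbf{The later steps}
Condition on the first $K$ steps. Let $\Phi$ be the supremum of $F$ over all continuations. It depends only on the utility collected so far and the current active set.

In line~6, a simulated future draws the layers from $t$ on. It then runs plans $1,\dots,i-1$ from step $t$ to step $T$, starting from their real decisions before $t$. We use $\nu=(2n^2T^2/\eta^2)^2$ independent futures. If $C_i$ is the cost of a full run of the first $i$ plans, then $C_i\le(T\nu+1)(C_{i-1}+\mathrm{poly})$. So $C_L$ is polynomial for fixed $\eta$.

The sampled increments lie in $[0,nT]$. Hence the true conditional mean increment of $s^i_t$ falls short of the best one by at most $2n^2T/\sqrt\nu=\eta^2/T$ in expectation.

Let $z$ be any continuation, with its own private randomness. Write $N^i$ and $N^z$ for the masses that reach a target under $x^i$ and $z$. Sums below run over the targets missed by the first $K$ seeds. Since $y\le x^i$, the increment of $(v,t)$ is at least $g(\eta)$ times the sum of $e^{-N^i}$ over the targets that $(v,t)$ reaches. Given the past, $z_t$ is independent of the future layers and of plan $i-1$. The best conditional mean increment is therefore at least the $z_t$-weighted one. Summing over $t$ gives
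\[
F(x^i)-F((1-\eta)x^{i-1})\ge g(\eta)\,\E\sum N^ze^{-N^i}-\eta^2.
\]
Put $S_i=\E\sum N^ie^{-N^i}$, and note that $g(\eta)\ge\eta(1-\eta)$. By concavity,
\[
(1-\eta)\,\E\sum N^ze^{-N^i}-S_i\ge F((1-\eta)z)-F(x^i)\ge(1-\eta)F(z)-F(x^i).
\]
For $N\ge0$ we also have
\[
g(N)-g((1-\eta)N)\le\eta Ne^{-N}+\tfrac12\eta^2N^2e^{-N/2}\le\eta Ne^{-N}+2\eta^2g(N),
\]
where the last step uses $N^2\le8\sinh(N/2)$. Combining the three displays,
\[
F(x^i)-F(x^{i-1})\ge\eta(S_i-S_{i-1})+\eta\bigl((1-\eta)F(z)-F(x^i)\bigr)-2\eta^2\Phi-\eta^2.
\]
Sum this over $i\le L=\eta^{-2}$, using $S_0=0\le S_L$ and $F(x^L)-F(x^0)\le\Phi$. Taking the supremum over $z$, we obtain
\[
\E_{i^*}F(x^{i^*})\ge(1-4\eta)\Phi-\eta.
\]

\noindent\textbf{The first $K$ steps}
With the later steps fixed as above, the first $\min(K,T)$ steps form a Markov decision problem with $n+1$ actions. Its final reward $G(x^{i^*})\in[0,nT]$ can be sampled in polynomial time. Its optimal value is at least $(1-4\eta)F_K^*-\eta$.

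Following \citet{KMN02}, estimate the value of an action by averaging $\nu'$ recursive estimates at sampled successor states. At the last level, average $\nu'$ samples of the final reward. Estimate the value of a state by the largest estimate among its actions. Let $e_t$ bound the expected largest error among the actions at any state of level $t$, with $e_t=0$ beyond the last level. We can take
\[
e_t=(n+1)\bigl(e_{t+1}+nT/\sqrt{\nu'}\bigr).
\]
Playing the best estimated action at each step, with fresh samples, loses at most $2\sum_te_t$. For fixed $K$, a polynomial $\nu'$ makes this at most $\eta$, and the sampling tree has polynomial size.

Rounding loses nothing, so the policy has value at least $(1-4\eta)F_K^*-2\eta$. Since $F_K^*\ge1$, this is at least $(1-6\eta)F_K^*$. \qed

\end{document}
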